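\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\var}{Var}
\newcommand{\ep}{{\mathbb{E}}}
\newcommand{\re}{{\mathbb{R}}}
\newcommand{\F}{{\mathcal{F}}}

\begin{document}
\title{A short proof that the Poincar\'{e} constant\\ converges at rate $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_n$ be the standardised sum of $n$ non-degenerate IID random variables
with finite Poincar\'{e} constant. We show that the Poincar\'{e} constant of
$U_n$ satisfies $R_{U_n}-1\le 2(R_{U_1}-1)/(n+1)$. A bound of order $1/n$ was
stated by Johnson under the further assumption of finite Fisher information,
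but his argument, like a later one of Courtade, gives order $1/\log n$. Our
proof uses one martingale decomposition and two elementary lemmas.
\end{abstract}

\section{Introduction and results}

A Poincar\'{e} inequality controls the variance of a function of a random
variable by the mean square of its derivative.

\begin{definition}[Borovkov and Utev]
The Poincar\'{e} constant $R_Y$ of a random variable $Y$ is the least
$R\in[0,\infty]$ such that
\begin{equation}\label{eq:poin}
\var g(Y)\le R\,\ep g'(Y)^2
\end{equation}
for every absolutely continuous $g$ with $\ep g'(Y)^2<\infty$.
\end{definition}

Here $g'$ may be any locally integrable Borel function with
$g(x)=g(0)+\int_0^x g'$; the choice is immaterial if $Y$ has a density. A
change of variable gives $R_{aY+b}=a^2R_Y$, and the choice $g(x)=x$ gives
$R_Y\ge\var Y$. Borovkov and Utev (1984) showed that equality here
characterises the normal distribution, and Utev (1992) showed that, when
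finite, the Poincar\'{e} constants of standardised IID sums tend to $1$.

The main theorem of Johnson (2003) states that the error after $n$ summands is
at most $C/n$. The constant $C$ depends only on the Poincar\'{e} constant of a
summand $X$ and on its Fisher information $I(X)=\int (p')^2/p$, where $p$ is
the (absolutely continuous) density of $X$. However, as Courtade (2020)
pointed out, the proof bounds the error after $2^k$ summands by $C/k$, which
is a rate of $1/\log n$. Courtade removed the dependence on Fisher information
and treated random vectors, again at rate $1/\log n$, and named $1/n$ as the
natural conjecture. We know of no earlier complete proof of that rate.

We prove Johnson's statement in full, with an explicit constant and under a
weaker hypothesis.

\begin{theorem}\label{thm:main}
Let $X,X_1,X_2,\ldots$ be IID with variance $\sigma^2>0$ and finite
Poincar\'{e} constant $R$, and put $U_n=(X_1+\cdots+X_n)/\sqrt{n\sigma^2}$.
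Then for every $n\ge1$:
\begin{equation}\label{eq:main}
R_{U_n}-1\le\frac{2}{n+1}\left(\frac{R}{\sigma^2}-1\right).
\end{equation}
In particular, if $I=I(X)$ is also finite, then $R_{U_n}-1\le C/n$ with
$C=2(RI-1)$.
\end{theorem}
\begin{proof} See Section \ref{sec:proof}. \end{proof}

Equality holds in (\ref{eq:main}) if $n=1$ or if $X$ is normal. It is known
that the order $1/n$ cannot be improved in general (see for example Section
1.3 of Courtade and Wang (2025)). For completeness we check this with a
quadratic test function.

\begin{proposition}\label{prop:lower}
If $X$ has variance $\sigma^2>0$, finite Poincar\'{e} constant and skewness
$\gamma=\ep(X-\ep X)^3/\sigma^3$, then $R_{U_n}-1\ge\gamma^2/(4n)$.
\end{proposition}
\begin{proof}
We may take $\ep X=0$. Applying (\ref{eq:poin}) to $x^2$ shows that
$\ep X^4$ is finite. Let $a=\ep U_n^3/4=\gamma/(4\sqrt n)$ and
$g(x)=x+ax^2$. Both $\ep g'(U_n)^2$ and $\ep U_ng(U_n)$ equal $1+4a^2$. By
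Cauchy--Schwarz, $\var g(U_n)\ge(1+4a^2)^2$, so $R_{U_n}\ge1+4a^2$.
\end{proof}

\begin{example}
Let $X$ be the sum of a standard exponential and an independent standard
normal. Its density is smooth and log-concave, so $R$ is finite, and
$I(X)\le1$. Since $\gamma^2=1/2$, we have $R_{U_n}-1\ge1/(8n)$ for all $n$.
\end{example}

The arguments of Johnson and Courtade sharpen the inequality
$R_{X+Y}\le R_X+R_Y$ for two independent summands, study functions which are
nearly extremal in (\ref{eq:poin}), and then solve a nonlinear recursion along
the powers of $2$. We avoid all three steps by fixing an arbitrary test
function and revealing the $n$ summands one at a time. No score functions or
second derivatives are needed.

The ingredients have clear precedents. Subtracting a linear function before
applying (\ref{eq:poin}), as in Lemma \ref{lem:one}, is a device of Johnson
(2003), also used by Courtade (2020). Lemma \ref{lem:mono} is a form of the
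inequality of Dembo, Kagan and Shepp (2001), usually derived from the
decomposition of Efron and Stein (1981), and an inequality of this type drives
Courtade's estimate for two summands. Johnson and Barron (2004) revealed the
summands one at a time to obtain the rate $1/n$ for Fisher information; see
Maitre (2026) for a dimension-free version. What we add is the form of Lemma
\ref{lem:one}, whose free parameter can be chosen so that the error terms from
the $n$ summands have a non-positive total.

\section{Rate of convergence of the Poincar\'{e} constant}\label{sec:proof}

We begin with a family of inequalities for a single random variable. The case
$\theta=1$ is (\ref{eq:poin}). Taking $\theta$ smaller lowers the cost of the
mean of $f'$, and raises the cost of its variance.

\begin{lemma}\label{lem:one}
Let $X$ have variance $1$ and finite Poincar\'{e} constant $R$. For
$0<\theta\le1$ and any absolutely continuous $f$ with $f'$ bounded:
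$$\var f(X)\le\bigl(1+\theta(R-1)\bigr)
\left(\bigl(\ep f'(X)\bigr)^2+\frac{\var f'(X)}{\theta}\right).$$
\end{lemma}
\begin{proof}
Put $\mu=\ep f'(X)$ and $v=\var f'(X)$, and write
$f(x)=(1-\theta)\mu x+h(x)$. Then $h'(X)$ has mean $\theta\mu$ and variance
$v$, so $\var h(X)\le R(\theta^2\mu^2+v)$. The triangle inequality in $L^2$,
followed by Cauchy--Schwarz in $\re^2$, gives:
\begin{align*}
\sqrt{\var f(X)}
&\le\sqrt{1-\theta}\,\sqrt{(1-\theta)\mu^2}
   +\sqrt{\theta R}\,\sqrt{\theta\mu^2+v/\theta}\\
&\le\sqrt{1-\theta+\theta R}\;\sqrt{\mu^2+v/\theta}.
\end{align*}
\end{proof}

Now fix $n$. For $0\le k\le n$, let $S_k=X_1+\cdots+X_k$ and let $\F_k$ be the
$\sigma$-field generated by $X_1,\ldots,X_k$. For a Borel function $\psi$ of
at most linear growth, write
$$\psi_k(x)=\ep\,\psi(x+X_{k+1}+\cdots+X_n),$$
so that $\psi_k(S_k)=\ep(\psi(S_n)\mid\F_k)$ is a square-integrable
martingale. Its increments grow in mean square:

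\begin{lemma}\label{lem:mono}
The numbers $d_k=\ep\bigl(\psi_k(S_k)-\psi_{k-1}(S_{k-1})\bigr)^2$ satisfy
$d_1\le d_2\le\cdots\le d_n$.
\end{lemma}
\begin{proof}
Since the summands are IID, $\ep\psi_j(x+X_1)=\psi_{j-1}(x)$ for
$1\le j\le n$. So for $1\le k<n$, averaging
$\psi_{k+1}(S_{k+1})-\psi_k(S_k)$ over $X_1$ alone produces
$$\psi_k(X_2+\cdots+X_{k+1})-\psi_{k-1}(X_2+\cdots+X_k).$$
This has the same law as $\psi_k(S_k)-\psi_{k-1}(S_{k-1})$, and Jensen's
inequality gives $d_k\le d_{k+1}$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:main}}
Replacing $X$ by $X/\sigma$, whose Poincar\'{e} constant is $R/\sigma^2$, we
may assume in proving (\ref{eq:main}) that $\sigma=1$. Set $\theta=2/(n+1)$
and $K=1+\theta(R-1)$. Since $R_{U_n}=R_{S_n}/n$, we must show that
\begin{equation}\label{eq:goal}
\var g(S_n)\le nK\,\ep g'(S_n)^2 .
\end{equation}
It is enough to do so when $g'$ is bounded. Indeed, the functions
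$g(0)+\int_0^x\max(-N,\min(g',N))$ have derivatives dominated by $|g'|$ and
converge pointwise to $g$ as $N\to\infty$. Thus (\ref{eq:goal}) passes to the
limit by Fatou's lemma, applied to
$\var g(S_n)=\frac12\ep(g(S_n)-g(S_n^*))^2$ with $S_n^*$ an independent copy
of $S_n$.

By Fubini's theorem, $g_k$ is absolutely continuous with bounded derivative
$(g')_k$. Hence $M_k=g_k'(S_k)$ is the martingale of Lemma \ref{lem:mono} for
$\psi=g'$, and we write $d_k=\ep(M_k-M_{k-1})^2$.

Conditionally on $\F_{k-1}$, apply Lemma \ref{lem:one} to $X_k$ and
$f(x)=g_k(S_{k-1}+x)$. Here $f'(X_k)=M_k$, which has conditional mean
$M_{k-1}$. Since the martingale $g_k(S_k)$ has orthogonal increments:
$$\var g(S_n)=\sum_{k=1}^n\ep\var\bigl(g_k(S_k)\mid\F_{k-1}\bigr)
\le K\sum_{k=1}^n\left(\ep M_{k-1}^2+\frac{n+1}{2}\,d_k\right).$$
The increments of $M_k$ are orthogonal too, so
$\ep M_{k-1}^2=\ep g'(S_n)^2-(d_k+\cdots+d_n)$. Substituting this, and
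collecting the terms in each $d_k$:
$$\var g(S_n)\le nK\,\ep g'(S_n)^2
-K\sum_{k=1}^n\left(k-\frac{n+1}{2}\right)d_k .$$
On pairing $k$ with $n+1-k$, the last sum becomes
$$\sum_{(n+1)/2<k\le n}\left(k-\frac{n+1}{2}\right)(d_k-d_{n+1-k}),$$
which is non-negative by Lemma \ref{lem:mono}. This proves (\ref{eq:goal}),
and hence (\ref{eq:main}).

For general $\sigma$, the final claim of the theorem follows from
(\ref{eq:main}) and the Cram\'{e}r--Rao inequality $1/\sigma^2\le I$.
\end{proof}

The same proof covers IID random vectors in $\re^m$ with identity covariance
and finite Poincar\'{e} constant $R$, where the constant is now defined by
$\var g(X)\le R\,\ep|\nabla g(X)|^2$ for $C^1$ functions with bounded
gradient. One reads derivatives as gradients, their squares as squared
Euclidean norms, and $\mu x$ as $\mu\cdot x$, noting that
$\var(\mu\cdot X)=|\mu|^2$. The conclusion is
$R_{S_n/\sqrt n}-1\le2(R-1)/(n+1)$, whatever the dimension.

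\end{document}
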